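# α-sieve: Tight Approximation Ratios For POMDP Solutions With A Fixed Number Of α-Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP solution that has to be explained to a decision maker can contain only a handful of α-vectors. This paper determines how closely the best $N$ vectors can be approached in polynomial time, when $N$ is fixed and the numbers of states, actions and observations are not. Quality is measured by the largest gap over all beliefs. Each vector carries one action and may randomize over its successors. All guarantees hold up to an additive precision $\delta$, at a cost polynomial in $1/\delta$.

For one Bellman backup, a new algorithm (α-sieve) returns $N$ vectors whose gap is at most twice the optimum. Unless P = NP, no smaller ratio is achievable for all fixed $N$. Over $T$ time-steps, we obtain $N$ vectors per step whose total gap is within a factor $4T$ of the optimum. Unless P = NP, a factor of order $T$ is unavoidable already for $N=7$. The same holds for discounted problems, with $1/(1-\gamma)$ in place of $T$. The running time has exponent $O(N^3)$. Under the Exponential Time Hypothesis, no algorithm that certifies a bounded ratio has exponent $o(N)$.

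## 1 Introduction

Partially Observable Markov Decision Processes (POMDPs) are used in conservation and in other fields where a manager must understand a policy before adopting it. For such applications, Dujardin *et al.* [2015] proposed to cap the number of α-vectors at each time-step. Their solver, α-min, spends this budget greedily, using mixed integer programs to find the belief where the approximation is worst. They raised the problem of finding $N$ vectors that no other $N$ vectors can improve upon, to within a given precision. They also judged a polynomial complexity bound for their method to be unlikely, since POMDPs are hard to approximate [Lusena *et al.*, 2001].

Later algorithms for this "$N$-POMDP" problem are heuristic, or else take their vectors from a solution supplied by another solver [Dujardin *et al.*, 2017]. To our knowledge, no polynomial-time algorithm that starts from the model and returns $N$ vectors was known to have an approximation ratio independent of the number of states, for general fixed $N$.

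We determine what can be achieved when $N$ is fixed and the model is arbitrary. The table below summarizes the results. Gaps are taken over all beliefs, and vectors may randomize over their successors. The algorithms incur an additive error $\delta$, and run in time polynomial in the model size, in $1/\delta$, and in $T$ or $1/(1-\gamma)$.

| Quantity to minimize | Ratio achieved | NP-hard ratio |
|---|---|---|
| Gap of one backup | $2$ | $2-\rho$ for any $\rho>0$, with $N=N(\rho)$ |
| Total gap over $T$ time-steps | $4T$ | $\Omega(T)$, with $N=7$ |
| Bellman residual, discount $\gamma$ | $4/(1-\gamma)$ | $\Omega(1/(1-\gamma))$, with $N=7$ |

In particular, the guarantee asked for in 2015 is NP-hard to provide, even for one backup, a constant budget and a constant precision. It becomes attainable exactly when it is relaxed by a factor of two.

Section 2 recalls the model and defines compact solutions. Section 3 explains the idea of the method and relates it to earlier work. Section 4 gives the algorithms and their guarantees, and Section 5 gives the lower bounds. Section 6 discusses limitations and open questions. Table 1 lists the notation. Complete proofs are in the Appendix.

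## 2 POMDP Overview

A finite-horizon POMDP, possibly non-stationary, consists of the following rational data.

- Time-steps $t=0,\dots,T-1$, and finite sets $S$, $A$, $O$ of states, actions and observations.
- Reward vectors $r_{t,a}\in[0,1]^S$.
- Matrices $M_{t,a,z}(s,s')=\tau_{t,a}(s,s')\,\Omega_{t,a}(s',z)$, giving the probability of moving from $s$ to $s'$ and observing $z$. Thus $\sum_z M_{t,a,z}\mathbf 1=\mathbf 1$.
- A finite terminal set $\Gamma_T\subset[0,1]^S$, by default $\{0\}$. Taking the reward vectors of one further step gives the convention of α-min, which keeps its last step exact.

Let $n$ be the encoding length of the model and $B$ the simplex of beliefs. A *corner* is a belief concentrated on one state. A vector $\beta$ is *dominated* by $\alpha$ if $\beta\le\alpha$ in every coordinate. For a nonempty compact $X\subset\mathbb R^S$, write $V_X(b)=\max_{\alpha\in X}\alpha\cdot b$. Inequalities between such functions are meant on all of $B$.

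The backups of $X$ under action $a$ form the set

$$P_{t,a}(X)=\Big\{r_{t,a}+\sum_{z\in O}M_{t,a,z}\,\beta_z\ :\ \beta_z\in\operatorname{conv}X\Big\}.\tag{1}$$

We put $P_t(X)=\bigcup_aP_{t,a}(X)$, so that $V_{P_t(X)}$ is the Bellman operator applied to $V_X$. A backup is *pure* if every $\beta_z$ lies in $X$. The optimal value function is $V^*_t=V_{\Gamma^*_t}$, where $\Gamma^*_T=\Gamma_T$ and $\Gamma^*_t=P_t(\Gamma^*_{t+1})$. We use the following standard facts throughout.

**Lemma 1.** *Let $X,Y\subset\mathbb R^S$ be nonempty and compact.*

*(i) A vector $\beta$ satisfies $\beta\cdot b\le V_Y(b)$ for all $b\in B$ if and only if it is dominated by a point of $\operatorname{conv}Y$.*

*(ii) If $V_X\le V_Y+\epsilon$, then every vector of $P_{t,a}(X)$ is dominated by a vector of $P_{t,a}(Y)+\epsilon\mathbf 1$.*

**Definition 1.** *An $N$-solution is a sequence $\Gamma=(\Gamma_0,\dots,\Gamma_{T-1})$ of nonempty sets of at most $N$ vectors, each labelled by an action, such that every vector of $\Gamma_t$ with label $a$ is dominated by a vector of $P_{t,a}(\Gamma_{t+1})$. Its gaps and its error are*

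$$\mathrm{gap}_t(\Gamma)=\max_{B}\big(V_{P_t(\Gamma_{t+1})}-V_{\Gamma_t}\big),\qquad \mathrm{gap}(\Gamma)=\sum_t\mathrm{gap}_t(\Gamma),\qquad \mathrm{err}(\Gamma)=\max_B\big(V_0^*-V_{\Gamma_0}\big).$$

The quantity $\mathrm{gap}(\Gamma)$ is the one that α-min tries to reduce and reports. Lemma 1 and backward induction give $V_{\Gamma_t}\le V_t^*$ and $\mathrm{err}(\Gamma)\le\mathrm{gap}(\Gamma)$.

An $N$-solution can be executed in two ways, each justified by backward induction.

- One may track the belief and play the label of a maximizing vector. This deterministic policy earns at least $V_{\Gamma_0}(b)$ from every initial belief $b$.
- One may treat the vectors as nodes of a policy graph, and draw the next node according to the convex weights in Equation 1, as in [Poupart and Boutilier, 2003]. The value of each node then dominates its vector.

## 3 α-sieve principle

The central task is a single backup, which we state for general polytopes.

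**Definition 2.** *An instance of the selection problem consists of nonempty polytopes $P_a\subset[0,R]^S$, $a\in A$, each given as a projection of an explicit rational system of linear inequalities. Let $P=\bigcup_aP_a$ and $f=V_P$. A selection is a nonempty finite set $W\subset P$, each vector being labelled by an $a$ whose polytope contains it. Its gap is*

$$\mathrm{gap}(W)=\max_{b\in B}\big(f(b)-V_W(b)\big).\tag{2}$$

*The smallest gap of a selection of at most $N$ vectors is denoted by $\mathrm{opt}_N$.*

Equation 1 describes $P_{t,a}(\Gamma_{t+1})$ in this form by a system of polynomial size, although the polytope may have exponentially many vertices.

Greedy selection has no bounded ratio. Let $P$ consist of the unit vectors and the vector $(1-\epsilon)\mathbf 1$, so that $\mathrm{opt}_1\le\epsilon$. Started at a corner, the greedy rule always finds its largest gap at another corner and adds the corresponding unit vector. Its gap therefore stays equal to 1 for every budget $N<|S|$.

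For fixed $N$, evaluating a proposed selection is easy, by the vertex argument behind the linear support algorithm [Cheng, 1988].

**Lemma 2.** *Let $f$ be convex, let $J\subseteq S$ be nonempty, and let $W$ be a set of at most $N$ vectors. The maximum of $f-V_W$ over beliefs supported in $J$ is attained at one of at most $(2|J|)^N$ beliefs, each found by solving a linear system in at most $N$ unknowns.*

The difficulty lies in the search. A selection is a matrix with $N$ rows and one column per state. The requirement that each row lie in its polytope is convex. The requirement that some row be good at each belief is not.

Our method treats the two requirements differently. It enforces the nonconvex one only on a few columns at a time, by enumeration. It enforces the convex one on all columns at once, by linear programming. Partial matrices that fail either test are sieved out.

Averaging the extensions of a surviving partial matrix could give a poor result, because different extensions may use the rows for different purposes. The main step of the proof shows that some survivor rules this out. Take a linear function lying below the level that the rows must reach. Every survivor dominates it, on its own columns, by some mixture of rows. We choose a survivor for which the mixture of least norm has the largest norm. No additional column can then change that mixture, so a single mixture works for all extensions, and hence for their averages. By Helly's theorem, a bounded number of columns suffices, however many states there are.

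Several lines of work are related. Optimal controllers of a given size can be found by branch and bound, in exponential time [Meuleau *et al.*, 1999]. Kutay *et al.* [2026] bound the loss caused by finite memory and by a given belief codebook. Bovy *et al.* [2026] prove that several exact controller problems with multiple environments are $\exists\mathbb R$-complete.

The selection problem also resembles the computation of regret-minimizing sets [Nanongkai *et al.*, 2010; Agarwal *et al.*, 2017] and of convex Pareto sets [Diakonikolas and Yannakakis, 2008], whose approximation algorithms take the dimension to be fixed. Blum *et al.* [2016] allow any dimension for an explicit list of points in the Euclidean norm, but enlarge the budget and turn an error $\epsilon$ into $O(\epsilon^{1/3})$. Here the dimension is unbounded, the candidates are implicit and the budget is respected exactly.

The sieve is a form of local consistency [Feder and Vardi, 1998], a technique that has been combined with linear programming for promise constraint problems [Ciardo and Živný, 2023]. Using Helly's theorem to extract a small determining set of constraints is standard in generalized linear programming [Amenta, 1994].

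## 4 An LP approach

Let $R$ and $1/\delta$ be positive integers. The algorithm has a second integer parameter $K\ge1$, whose main value is $K=N$. Set

$$k=K(N-1),\qquad \eta=\delta/2,\qquad \mathcal X=\big(\eta\mathbb Z\cap[0,R]\big)^N.$$

A *patch* is a map $\sigma:J\to\mathcal X$, where $J\subseteq S$ has at most $k+1$ elements and may be empty. It proposes values for the columns indexed by $J$. Given a threshold $g$, the patch is *admissible* if

$$\max_{i\le N}\ \sum_{s\in J}b(s)\,\sigma(s)_i\ \ge\ f(b)-g\quad\text{for every belief $b$ supported in $J$.}\tag{3}$$

Lemma 2 allows us to test this condition.

For a family $\mathcal F$ of patches and a member $\sigma$ with at most $k$ states, let $E_\sigma(s)$ be the set of $x\in\mathcal X$ such that $\sigma\cup\{s\mapsto x\}$ belongs to $\mathcal F$. For $s\in J$ this means $E_\sigma(s)=\{\sigma(s)\}$. Given actions $a_1,\dots,a_N$, consider the linear feasibility program

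$$\begin{array}{ll}w_i\in P_{a_i}, & i=1,\dots,N,\\ x_s\in\operatorname{conv}E_\sigma(s), & s\in S,\\ w_i(s)\ge (x_s)_i, & i=1,\dots,N,\ s\in S.\end{array}\tag{$LP_\sigma$}$$

**Algorithm 1** α-sieve: select at most $N$ vectors

```
1: procedure α-SIEVE((P_a), N, K, δ)
2:   for (a_1,…,a_N) ∈ A^N and g ∈ {η, 2η, …, R+2η} do
3:     F ← all admissible patches
4:     repeat
5:       delete σ from F if some restriction of σ is not in F
6:       delete σ from F if σ has at most k states and LP_σ is infeasible
7:     until no deletion applies
8:     for σ ∈ F with at most k states do
9:       record W_σ = {w_1,…,w_N} from any solution of LP_σ
10:  return a recorded set of smallest gap, and its gap      ▷ Lemma 2
```

Two properties make this work. The sieve never destroys a true solution, and anything that survives it yields a global guarantee.

**Proposition 3.** *If $a_1,\dots,a_N$ are the labels of an optimal selection and $g\ge\mathrm{opt}_N+\eta$, then $\mathcal F$ is nonempty when the deletions stop.*

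**Proposition 4.** *Suppose that $\mathcal F$ is nonempty when the deletions stop. Let $\ell_1,\dots,\ell_K$ be any vectors with $\ell_j\cdot b\le f(b)-g$ for all $b\in B$. Then some recorded set $W_\sigma$ satisfies $V_{W_\sigma}(b)\ge\ell_j\cdot b$ for all $j$ and all $b\in B$.*

The algorithm never needs to know the vectors $\ell_j$. We may therefore take them to be an optimal selection, shifted down by $g$.

**Theorem 5.** *Algorithm 1 returns a selection $W$ of at most $N$ vectors, together with its exact gap, such that*

$$\mathrm{gap}(W)\le\mathrm{opt}_N+\mathrm{opt}_K+\delta.$$

*It runs in time $(|S|+|A|+R/\delta)^{O(KN^2)}L^{O(1)}$, where $L$ is the encoding length of the polytopes. For $K=N$, the guarantee is $\mathrm{gap}(W)\le2\,\mathrm{opt}_N+\delta$.*

We now turn to the whole horizon. If Theorem 5 were applied to the backup of its own previous output, the bound on the inherited error would be multiplied by a constant at every step. We avoid this by applying it to a sequence of upper bounds that is computed separately.

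Fix a new precision $\eta$ with $1/\eta$ an integer, and let $m=RN/\eta$. Let $B_m$ be the set of beliefs with at most $N$ nonzero entries, all multiples of $1/m$. It has at most $(|S|(m+1))^N$ elements. For a compact $P\subset[0,R']^S$ with $R'\le R$, define

$$\mathrm{Env}_{R'}(P)=\big\{\beta\in[0,R']^S\ :\ \beta\cdot c\le\lceil V_P(c)\rceil_\eta\ \text{ for all }c\in B_m\big\},\tag{4}$$

where $\lceil\cdot\rceil_\eta$ rounds up to a multiple of $\eta$. This polytope contains $P$. It is a grid upper bound in the tradition of Lovejoy [1991] and Hauskrecht [2000]. The grid lies entirely on low-dimensional faces of $B$, yet the bound is as accurate as any approximation by $N$ vectors, up to rounding.

**Proposition 6.** *Let $U$ be any set of at most $N$ vectors. If $V_P\le V_U+\epsilon$, then $V_{\mathrm{Env}_{R'}(P)}\le V_U+\epsilon+2\eta$.*

Algorithm 2 selects $N$ vectors from the backup of each upper bound. These vectors are optimistic, and a final downward shift makes them a valid solution.

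**Algorithm 2** Solve a POMDP with at most $N$ vectors per time-step

```
1: procedure SOLVE(POMDP, N, δ)
2:   R ← T+1;  η ← δ/(8T²);  D_T ← conv Γ_T;  d_T ← 0
3:   for t = T−1, …, 0 do
4:     Q_{t,a} ← P_{t,a}(D_{t+1}) for a ∈ A;   Q_t ← ∪_a Q_{t,a}
5:     D_t ← Env_{T+1−t}(Q_t)
6:     W_t ← α-SIEVE((Q_{t,a}), N, N, η)
7:     d_t ← gap(W_t) + 2η
8:     h_t ← d_{t+1} + … + d_T;   Γ_t ← W_t − h_t·1
9:   return Γ and the error bound d_0 + … + d_{T−1}
```

**Theorem 7.** *For every finite-horizon POMDP, Algorithm 2 runs in time $(nT/\delta)^{O(N^3)}$ and returns an $N$-solution $\Gamma$. For every $N$-solution $U$,*

$$\mathrm{gap}(\Gamma)\le4T\,\mathrm{gap}(U)+\delta\qquad\text{and}\qquad\mathrm{err}(\Gamma)\le2T\,\mathrm{gap}(U)+\delta.$$

*Moreover, if each $V^*_t$, $t<T$, is within $\epsilon$ of the maximum of $N$ vectors of $\Gamma_t^*$, then $\mathrm{err}(\Gamma)\le T(T+1)\epsilon+\delta$.*

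The method also gives stationary controllers. For a stationary model with rational discount factor $\gamma<1$, define $P_a(X)$ and $P(X)$ by Equation 1 with the sum multiplied by $\gamma$. A *stationary $N$-solution* is a single set $\Gamma$ of at most $N$ labelled vectors, in which each vector with label $a$ is dominated by a vector of $P_a(\Gamma)$. It defines a controller with at most $N$ nodes. Its residual and error are

$$\mathrm{res}(\Gamma)=\max_B\big(V_{P(\Gamma)}-V_\Gamma\big),\qquad \mathrm{err}(\Gamma)=\max_B\big(V^*-V_\Gamma\big)\le\frac{\mathrm{res}(\Gamma)}{1-\gamma}.$$

**Theorem 8.** *For every discounted POMDP, one can compute in time $\big(n/(\delta(1-\gamma))\big)^{O(N^3)}$ a stationary $N$-solution $\Gamma$ such that, for every stationary $N$-solution $U$,*

$$\mathrm{res}(\Gamma)\le\frac{4\,\mathrm{res}(U)}{1-\gamma}+\delta\qquad\text{and}\qquad\mathrm{err}(\Gamma)\le\frac{2\,\mathrm{res}(U)}{(1-\gamma)^2}+\delta.$$

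## 5 Lower bounds

A *backup instance* is a selection problem whose polytopes are given by Equation 1, for one POMDP step and an explicit set $\Gamma'$ of successor vectors. We first show that the factor two cannot be improved, even with a constant multiple of the budget.

**Theorem 9.** *For every $\rho\in(0,1/2)$ and every integer $C\ge1$, there is a constant $N$ for which it is NP-hard to distinguish the following two kinds of backup instance with $|\Gamma'|\le N$.*

- *Some $N$ pure vectors have gap at most $1/2$.*
- *Every selection of at most $CN$ vectors has gap at least $1-\rho$ at some corner.*

Gaps at corners are easy to evaluate. An algorithm with ratio below two would therefore decide this problem, for small enough $\rho$ and $\delta$. Since the first case uses pure vectors, the conclusion holds whether or not randomization is allowed.

The dependence on the horizon is also of the right order.

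**Theorem 10.** *There is a constant $\kappa\in(0,1)$ such that the following problems are NP-hard for stationary models.*

*(i) For each fixed $T>2/\kappa$, distinguish "some 7-solution has gap at most 2" from "every 7-solution has error at least $\kappa T$".*

*(ii) For each fixed rational $\gamma\in(1-\kappa/2,1)$, distinguish "some stationary 7-solution has residual at most $2(1-\gamma)$" from "every stationary 7-solution has error at least $\kappa/(1-\gamma)$".*

*In the second case of each problem, the stated error occurs at a corner whose optimal value is known.*

Thus, unless P = NP, the factors $2T$ and $4T$ in Theorem 7 cannot be replaced by $\kappa T/3$. Likewise, neither factor in Theorem 8 can be improved by more than a constant.

Finally, the budget has to appear in the exponent. The next statement is a parameterized counterpart of the hardness of exact backups [Littman *et al.*, 1995].

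**Theorem 11.** *Assume the Exponential Time Hypothesis. For no computable function $F$ can backup instances of size $n$ with $\mathrm{opt}_N=0$ be distinguished from those with $\mathrm{opt}_N\ge1/n$ in time $F(N)\,n^{o(N)}$. This holds even when $|\Gamma'|=2$.*

This excludes time $F(N)(n/\delta)^{o(N)}$ for any algorithm that reports a valid gap bound of at most $C\,\mathrm{opt}_N+\delta$, whatever the ratio $C$.

## 6 Discussion

For fixed budgets, the best compact backup has approximation threshold exactly two. The best compact solution over $T$ steps, measured by its total gap, has threshold of order $T$. These are complexity results. We have not implemented α-sieve, and its exponent is too large for direct use at budgets such as $N=7$. Also, our lower bounds concern the value function that the vectors certify. A policy that tracks beliefs may earn more than that value.

Randomized successors are necessary for a constant ratio, even when $N=1$. In vector scheduling, jobs $p_1,\dots,p_q\in[0,1]^d$, with largest entry 1, are assigned to two or more machines so as to minimize the largest load in any coordinate. This problem has no polynomial-time constant-factor approximation unless NP = ZPP [Chekuri and Khanna, 2004]. To encode it, let a state be a machine $i$ and a coordinate $h$, and let the observation be a uniformly random job $z$. Let successor $j$ cost $p_z(h)$ if $j=i$, and nothing otherwise. A pure backup is then a schedule, and its gap is the largest load divided by $q$.

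The decision of Dujardin *et al.* [2015] to control the gap at every belief is what makes our guarantees possible. If only one initial belief matters, a POMDP without observations always has an optimal solution with one vector per step, and finding it is NP-hard [Papadimitriou and Tsitsiklis, 1987].

Theorem 5 uses nothing about POMDPs beyond Definition 2. It applies equally to choosing $N$ randomized policies for a multi-objective MDP with arbitrarily many objectives.

Three questions remain. The exponent lies between order $N$ and order $N^3$. The best ratio for particular small budgets, such as $N=2$, may be below two. We also do not know whether the dependence on $1/\delta$ can be made polylogarithmic.

| Notation | Description |
|---|---|
| $V_X$ | Maximum of the linear functions in $X$ |
| $P_{t,a}(X)$ | Backups of $X$ under action $a$ |
| $\mathrm{opt}_N$ | Smallest gap of a selection of at most $N$ vectors |
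| $\sigma$, $E_\sigma(s)$ | A patch, and its surviving extensions to state $s$ |
| $D_t$, $Q_t$ | Upper-bound polytope, and the backups of $D_{t+1}$ |

Table 1: Notation.

## Appendix: Proofs

### Proof of Lemma 1

By the minimax theorem,

$$\min_{b\in B}\ \max_{y\in\operatorname{conv}Y}(y-\beta)\cdot b=\max_{y\in\operatorname{conv}Y}\ \min_{s\in S}\,\big(y(s)-\beta(s)\big).$$

This gives (i). For (ii), apply (i) to each $\beta_z-\epsilon\mathbf 1$, and use $M_{t,a,z}\ge0$ and $\sum_zM_{t,a,z}\mathbf 1=\mathbf 1$. ∎

### Proof of Lemma 2

The *cell* of $w\in W$ is the polytope of beliefs supported in $J$ at which $w$ is maximal. The function $f-V_W$ is convex on each cell, so its maximum is attained at a vertex of a cell.

A vertex with support $I$ is the only vector supported in $I$ that sums to one and satisfies a suitable set of $|I|-1$ equalities $w\cdot b=w'\cdot b$, with $w'\in W\setminus\{w\}$. Hence $|I|\le N$, and the vertex is determined by $I$ and by $|I|$ vectors that are maximal there. There are at most $|J|^N2^N$ such choices. ∎

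### Proof of Proposition 3

Let $u_i\in P_{a_i}$, $i\le N$, form an optimal selection, with repetitions if necessary. Let $x^*(s)\in\mathcal X$ be the column $(u_1(s),\dots,u_N(s))$ rounded down. For every belief $b$,

$$\max_i\sum_sb(s)\,x^*(s)_i\ \ge\ f(b)-\mathrm{opt}_N-\eta\ \ge\ f(b)-g.$$

So all restrictions of $x^*$ to at most $k+1$ states are admissible.

As long as all these patches are present, line 5 deletes none of them. Line 6 deletes none either, since $w_i=u_i$ and $x_s=x^*(s)$ solve $LP_\sigma$. Hence none can be the first to be deleted. ∎

### Proof of Proposition 4

Let $\Delta_N$ be the simplex of probability vectors in $\mathbb R^N$. For $\sigma\in\mathcal F$ with domain $J$, and for $j\le K$, define

$$\Lambda_j(\sigma)=\{\mu\in\Delta_N:\ \mu\cdot\sigma(s)\ge\ell_j(s)\text{ for all }s\in J\}.$$

By Equation 3, the maximum of the $N$ rows of $\sigma$ is at least $\ell_j\cdot b$ at every belief supported in $J$. Lemma 1(i), applied on $J$, shows that $\Lambda_j(\sigma)$ is nonempty. For $J=\emptyset$ it equals $\Delta_N$.

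Being compact and convex, $\Lambda_j(\sigma)$ has a unique point $\mu_j(\sigma)$ of least Euclidean norm. Put

$$\phi_j(\sigma)=\|\mu_j(\sigma)\|^2,\qquad\Phi(\sigma)=\sum_{j\le K}\phi_j(\sigma).$$

Extending a patch shrinks each $\Lambda_j$, so it cannot decrease any $\phi_j$. Choose $\bar\sigma$, with domain $\bar J$, to maximize $\Phi$ over the finite nonempty family $\mathcal F$.

*Step 1: some maximizer has at most $k$ states.* Fix $j$ and work in the affine space $\{\mu:\sum_i\mu_i=1\}$, which has dimension $N-1$. Consider the convex sets

$$H_s=\{\mu:\mu\cdot\bar\sigma(s)\ge\ell_j(s)\}\quad(s\in\bar J),\qquad H=\{\mu\in\Delta_N:\|\mu\|^2<\phi_j(\bar\sigma)\}.$$

They have no common point. By Helly's theorem, some subfamily of at most $N$ of them has no common point. The sets $H_s$ all contain $\mu_j(\bar\sigma)$, so this subfamily includes $H$. Its other members are indexed by a set $J_j$ of at most $N-1$ states, and $\phi_j(\bar\sigma|_{J_j})=\phi_j(\bar\sigma)$.

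Let $\sigma$ be the restriction of $\bar\sigma$ to $\bigcup_jJ_j$. It has at most $K(N-1)=k$ states, and it belongs to $\mathcal F$ by line 5. By monotonicity, $\Phi(\sigma)=\Phi(\bar\sigma)$. Write $\mu_j=\mu_j(\sigma)$.

*Step 2: the mixtures $\mu_j$ work for every extension.* We claim that

$$\mu_j\cdot x\ge\ell_j(s)\qquad\text{for all }j\le K,\ s\in S,\ x\in E_\sigma(s).\tag{5}$$

The patch $\sigma'=\sigma\cup\{s\mapsto x\}$ belongs to $\mathcal F$. We have $\phi_j(\sigma')\ge\phi_j(\sigma)$ for each $j$, and $\Phi(\sigma')\le\Phi(\sigma)$ by maximality. Hence $\phi_j(\sigma')=\phi_j(\sigma)$ for each $j$.

Thus $\mu_j(\sigma')$ is a point of least norm in $\Lambda_j(\sigma)$, and by uniqueness it equals $\mu_j$. So $\mu_j\in\Lambda_j(\sigma')$, which gives Equation 5.

*Step 3: averaging.* The patch $\sigma$ survived line 6, so a solution $(w_i),(x_s)$ of $LP_\sigma$ was recorded. Equation 5 is linear in $x$, and therefore holds for $x_s\in\operatorname{conv}E_\sigma(s)$. Since $\mu_j\ge0$,

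$$\sum_i\mu_{j,i}\,w_i(s)\ \ge\ \mu_j\cdot x_s\ \ge\ \ell_j(s)\qquad\text{for every }s\in S.$$

Each $\ell_j$ is thus dominated by a point of $\operatorname{conv}W_\sigma$. ∎

### Proof of Theorem 5

Consider the iteration that uses the labels of an optimal selection and the least multiple $g$ of $\eta$ with $g\ge\mathrm{opt}_N+\eta$. Then $g<\mathrm{opt}_N+2\eta\le R+2\eta$. By Proposition 3, $\mathcal F$ is nonempty at the end of this iteration.

Let $v_1,\dots,v_K\in P$ attain $\mathrm{opt}_K$, and put $\ell_j=v_j-g\mathbf 1$. Proposition 4 gives a recorded set with

$$V_{W_\sigma}(b)\ \ge\ \max_jv_j\cdot b-g\ \ge\ f(b)-\mathrm{opt}_K-\mathrm{opt}_N-\delta.$$

Every recorded set is a selection, and line 10 returns the best one.

There are at most $(1+|S||\mathcal X|)^{k+1}$ patches, where $|\mathcal X|=(1+2R/\delta)^N$ and $k+1\le KN$. Each pass of the deletion loop, except the last, removes a patch. Each program $LP_\sigma$ has size polynomial in $L$, $|S|$ and $|\mathcal X|$. By Lemma 2, an admissibility test or a gap computation takes at most $(2|S|)^N$ evaluations of $f$, each consisting of $|A|$ linear programs. Multiplying by the $|A|^N(2R/\delta+2)$ outer iterations gives the stated time. ∎

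### Proof of Proposition 6

Fix $b\in B$ and $\beta\in\mathrm{Env}_{R'}(P)$, and let $u\in U$ be maximal at $b$. Then $b$ is a convex combination of vertices of the cell of $u$. By the proof of Lemma 2, each such vertex $b'$ has at most $N$ nonzero entries.

Consider the polytope

$$\Big\{y:\ \lfloor mb'\rfloor\le y\le\lceil mb'\rceil,\ \sum_sy(s)=m\Big\},$$

which contains $mb'$. At each of its vertices, all coordinates but at most one are at an integer bound, and the sum forces the last one to be an integer too. Hence $b'$ is a convex combination of points $c\in B_m$ with $\|c-b'\|_1\le N/m$.

The function $V_P$ is $R$-Lipschitz for this norm, so each such $c$ satisfies

$$\beta\cdot c\le V_P(c)+\eta\le V_P(b')+2\eta\le u\cdot b'+\epsilon+2\eta.$$

Averaging over $c$, and then over $b'$, gives $\beta\cdot b\le u\cdot b+\epsilon+2\eta$. ∎

### Proof of Theorem 7

Put $W_T=\Gamma_T$ and $h_T=0$, so that $h_t=h_{t+1}+d_{t+1}$. Backward induction gives

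$$\Gamma_t^*\subseteq Q_t\subseteq D_t\subseteq[0,T+1-t]^S\qquad(t<T).$$

Proposition 6, applied to $W_t$, gives

$$V_{D_t}\le V_{W_t}+d_t=V_{\Gamma_t}+h_t+d_t.\tag{6}$$

This also holds for $t=T$.

*Validity.* Equation 6 at step $t+1$ reads $V_{D_{t+1}}\le V_{\Gamma_{t+1}}+h_t$. By Lemma 1(ii), each $w\in W_t$ with label $a$ is dominated by a vector of $P_{t,a}(\Gamma_{t+1})+h_t\mathbf 1$. So $\Gamma$ is an $N$-solution.

*Error and gap.* Since $V_0^*\le V_{D_0}$, Equation 6 gives $\mathrm{err}(\Gamma)\le\sum_td_t$. Since $W_{t+1}\subseteq D_{t+1}$,

$$V_{P_t(\Gamma_{t+1})}\le V_{Q_t}-h_{t+1}\le V_{\Gamma_t}+d_t+d_{t+1}.$$

Hence $\mathrm{gap}(\Gamma)\le2\sum_td_t$.

*Comparison.* Let $U_T=\Gamma_T$. For $t<T$, let $U_t$ be a set of at most $N$ vectors, each dominated by a vector of $\Gamma_t^*$. Let $g_t\ge0$ satisfy $V_{P_t(U_{t+1})}\le V_{U_t}+g_t$, and put $G_t=g_t+\dots+g_{T-1}$, with $G_T=0$. We claim that

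$$V_{D_t}\le V_{U_t}+G_t+2(T-t)\eta.$$

This is clear for $t=T$. If it holds at $t+1$, then Lemma 1(ii) gives

$$V_{Q_t}\le V_{U_t}+G_t+2(T-t-1)\eta,\tag{7}$$

and Proposition 6 gives the claim at $t$.

Replace each vector of $U_t$ by a vector of $\Gamma^*_t\subseteq Q_t$ that dominates it. Equation 7 then shows that the selection problem on line 6 has $\mathrm{opt}_N\le G_t+2(T-1)\eta$. By Theorem 5, $d_t\le2G_t+4T\eta$. Therefore

$$\sum_td_t\ \le\ 2\sum_t(t+1)\,g_t+\delta/2.\tag{8}$$

Every $N$-solution $U$ meets the above conditions with $g_t=\mathrm{gap}_t(U)$. Indeed $V_{U_{t+1}}\le V^*_{t+1}$, so Lemma 1(ii) supplies the dominating vectors. Equation 8 now gives the first two inequalities. For the last statement, take the given subsets $U_t\subseteq\Gamma_t^*$ and $g_t=\epsilon$. This is permitted because $V_{P_t(U_{t+1})}\le V_t^*\le V_{U_t}+\epsilon$.

*Time.* The coefficients in Equation 4 lie on fixed grids, so their encoding lengths do not grow from step to step. Each $Q_{t,a}$ is described by $|O|$ copies of the system for $D_{t+1}$, and so has encoding length $(nT/\delta)^{O(N^2)}$ at most. Each $D_t$ is obtained from $|A||B_m|$ linear programs of this size. Theorem 5 now gives the stated bound. ∎

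### Proof of Theorem 8

In the discounted setting, Lemma 1(ii) holds with $\gamma\epsilon$ in its conclusion. Let $R=\lceil1/(1-\gamma)\rceil$ and $\eta=\delta/(14R^2)$.

Start from $D^0=[0,R]^S$ and iterate $D^{j+1}=\mathrm{Env}_R(P(D^j))$. This map is monotone and $D^1\subseteq D^0$, so the sets decrease. The right-hand sides in Equation 4 are nonincreasing multiples of $\eta$ in $[0,R]$. After at most $|B_m|R/\eta+1$ rounds we therefore reach a fixed point $D$.

Put $Q=P(D)$, so that $Q\subseteq D=\mathrm{Env}_R(Q)$. Induction on $j$ gives $V^*\le V_{D^j}$, and hence $V^*\le V_D$.

Let $U$ be a stationary $N$-solution. Then $V_U\le V^*\le V_D$, so every vector of $U$ is dominated by a vector of $Q$. The selection problem for $Q$ therefore has $\mathrm{opt}_N\le e$, where $e=\max_B(V_Q-V_U)$. Proposition 6 gives $V_D\le V_U+e+2\eta$. Lemma 1(ii) then gives $e\le\mathrm{res}(U)+\gamma(e+2\eta)$, and so

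$$e\le\frac{\mathrm{res}(U)+2\eta}{1-\gamma}.$$

Run α-sieve on $Q$ with $K=N$ and precision $\eta$, obtaining $W$. Put

$$d=\mathrm{gap}(W)+2\eta\le\frac{2\,\mathrm{res}(U)+7\eta}{1-\gamma},\qquad h=\frac{\gamma d}{1-\gamma},\qquad\Gamma=W-h\mathbf 1.$$

By Proposition 6, $V_D\le V_\Gamma+h+d$. As $\gamma(h+d)=h$, Lemma 1(ii) shows that $\Gamma$ is a stationary $N$-solution. Its error is at most $h+d=d/(1-\gamma)$. Finally,

$$V_{P(\Gamma)}\le V_Q-\gamma h\le V_\Gamma+d+(1-\gamma)h,$$

so its residual is at most $2d$. The choice of $\eta$ gives both inequalities. The time is bounded as in Theorem 7. ∎

### Published results used in the lower bounds

**(a)** There is a constant $\zeta\in(0,1)$ for which it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\zeta$ of the edges monochromatic [Petrank, 1994]. We call the latter graphs *far*.

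**(b)** If a two-prover one-round game has value at most $1-\epsilon$, then its $p$-fold parallel repetition has value at most $\theta^p$. Here $\theta<1$ depends only on $\epsilon$ and on the numbers of possible answers [Raz, 1998].

**(c)** Consider graphs on $\nu$ vertices partitioned into $N$ classes. Under the Exponential Time Hypothesis, no algorithm decides in time $F(N)\nu^{o(N)}$, with $F$ computable, whether there is a clique with one vertex in each class [Cygan *et al.*, 2015, Chapter 14].

In the *colouring game* of a graph $(\mathcal V,\mathcal E)$, one draws a uniform edge $e$ and a uniform endpoint $v$ of $e$. One prover sees $e$ and colours its two ends differently. The other sees $v$ and colours it. They win if they agree on $v$.

For a far graph, this game has value at most $1-\zeta/2$. Indeed, a deterministic second prover defines a colouring, and on each monochromatic edge the first prover disagrees with it at one end at least. Randomization does not raise the value.

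### Proof of Theorem 9

We cover all local assignments by symmetric copies of one solution, an idea familiar from hardness proofs for the chromatic number [Feige and Kilian, 1998]. Take a graph from (a), with at least two edges. Let $p$ be a constant, fixed below, and let $N=6^p$.

*The instance.* There are three kinds of state.

- A *main* state is a pair $(e,x)$, where $e\in\mathcal E^p$ and each $x_i$ is one of the six proper colourings of the edge $e_i$. There are $N|\mathcal E|^p$ main states.
- An *answer* state is a pair $(v,y)\in\mathcal V^p\times\{1,2,3\}^p$. It emits the observation $v$.
- A sink emits an observation of its own.

For each $y$, the set $\Gamma'$ contains the vector equal to $1/2$ on the answer states $(\cdot,y)$ and to 0 elsewhere. Thus $|\Gamma'|=3^p\le N$.

The action *ask* has reward 0. From $(e,x)$, it draws independent uniform endpoints $v_i$ of the edges $e_i$ and moves to $(v,x|_v)$, where $x|_v=(x_i(v_i))_i$. For each main state $s$, the action *bet on $s$* has reward 1 in $s$ and 0 elsewhere. All other transitions lead to the sink.

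The polytope of a bet is a single unit vector, so $f=1$ at every main corner. A vector in the polytope of *ask* corresponds to a randomized rule $\pi$ that answers $y$ on seeing $v$. It vanishes outside the main states. At $(e,x)$ it equals $\frac12\mathrm{val}_\pi(e,x)$, where

$$\mathrm{val}_\pi(e,x)=\Pr\big[\pi(v)=x|_v\big].$$

*Colourable graphs.* Let $\chi$ be a proper colouring. For each of the $N$ tuples $\psi$ of $p$ permutations of the colours, take the deterministic rule $\pi_\psi(v)=(\psi_i(\chi(v_i)))_i$. Every main state has $\mathrm{val}_{\pi_\psi}=1$ for some $\psi$.

After adding $\frac12\mathbf 1$ to these $N$ pure vectors, every bet vector is therefore dominated by one of them. So is every *ask* vector, whose entries are at most $1/2$. The gap is at most $1/2$.

*Far graphs.* Say that a vector *serves* a main state if its entry there is at least $\rho$. Fix a rule $\pi$, and let

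$$\mathcal L(e)=\{x:\mathrm{val}_\pi(e,x)\ge\rho\}.$$

In the repeated colouring game, let the second prover use $\pi$, and let the first answer from $\mathcal L(e)$ whenever possible. By (b), $\mathcal L(e)$ is nonempty for at most a fraction $\theta^p/\rho$ of the tuples $e$.

Next we bound $|\mathcal L(e)|$. Let $q=\lceil2/\rho\rceil$ and $\lambda=\lceil2\log_2q\rceil$. Suppose that $q$ members of $\mathcal L(e)$ differ pairwise in at least $\lambda$ positions. The corresponding events $\{\pi(v)=x|_v\}$ each have probability at least $\rho$. Any two intersect with probability at most $2^{-\lambda}$, because different colourings of an edge agree at a random endpoint with probability at most $1/2$. Their union would then have probability at least

$$q\rho-\tbinom q22^{-\lambda}>1,$$

which is impossible.

A maximal subset of $\mathcal L(e)$ with pairwise distances at least $\lambda$ thus has fewer than $q$ members. Every member of $\mathcal L(e)$ is within distance $\lambda$ of that subset. Hence $|\mathcal L(e)|\le q(6p)^\lambda$.

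Choose $p$, depending only on $\rho$ and $C$, so that

$$q(6p)^\lambda\theta^p/\rho<1/C\qquad\text{and}\qquad 2^p>C.$$

Then every *ask* vector serves fewer than $|\mathcal E|^p/C$ main states. So does every bet vector, which serves one. Consequently, any $CN$ vectors leave some main state unserved, and the gap at that corner exceeds $1-\rho$. The construction has polynomial size because $p$ is constant. ∎

### Proof of Theorem 10

Take a graph from (a), remove its isolated vertices, and orient each edge. We describe costs in $\{0,1\}$ and use their negatives as rewards. Adding 1 to every reward changes no gap, residual or error.

*The instance.* There are seven actions: *wait*, and the six ordered pairs of distinct colours. Through the orientation, a pair colours both ends of any edge. There are three kinds of state.

- State $(v,c)$, for a vertex $v$ and a colour $c$, emits the observation $*$. Every action moves it to $(v,c,e)$, where $e$ is a uniform edge at $v$. The cost is 1 unless the action is *wait*.
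- State $(v,c,e)$ emits $e$. A pair that gives $v$ the colour $c'$ moves it to $(v,c')$, at cost 1 if $c'\ne c$ and 0 otherwise. *Wait* moves it to $(v,c)$ at cost 1.
- For each action $a$, an absorbing state $s_a$ emits an observation of its own. The cost there is 1 unless the action is $a$.

The optimal cost from every corner is zero.

*Colourable graphs.* Let $\chi$ be a proper colouring. Use one node per action at each time-step. The next node is *prescribed* by the observation: *wait* after $*$, the pair given by $\chi$ after $e$, and $a$ after the observation of $s_a$. Let $U$ consist of the exact value vectors of these nodes.

Every action has a node. So $\mathrm{gap}_t(U)$ is at most the largest amount, over all states, by which the prescribed node at step $t+1$ costs more than the cheapest node at that step.

In $s_a$, the prescribed node costs 0. In a state with vertex $v$ and colour $c$, put $\iota=1$ if $c\ne\chi(v)$ and $\iota=0$ otherwise. The prescribed node costs at most $\iota$, with equality if at least two steps remain.

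Any node either pays 1 immediately, or keeps the colour $c$ and hands over to the prescribed node. Hence every node costs at least $\iota$ if at least three steps remain. It follows that $\mathrm{gap}_t(U)=0$ for $t\le T-4$. The gaps at $T-3$ and $T-2$ are at most 1, and the last gap is 0. Thus $\mathrm{gap}(U)\le2$.

With discounting, the prescribed node costs between $\gamma\iota$ and $\iota$, and the same argument shows that every node costs at least $\gamma^2\iota$. Thus $\mathrm{res}(U)\le1-\gamma^2\le2(1-\gamma)$.

*Far graphs.* Let $\Gamma$ be a 7-solution, and let $\epsilon$ be its largest error at a corner. Execute it as a policy graph. From each corner, some initial node has expected total cost at most $\epsilon$.

Call a step *full* if all seven labels occur in it, and therefore each occurs exactly once. At a step that is not full, some state $s_a$ pays 1 with certainty. So at most $7\epsilon$ steps are not full.

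Draw $v$ with probability proportional to its degree, and start from $(v,1)$ at the best initial node. At even steps the state has the form $(v,c)$. Fix a full even step $t\le T-2$. Its unique *wait* node determines a randomized map from edges to actions at step $t+1$. Let $p_v(c)$ be the probability that this map, applied to a uniform edge at $v$, yields a pair that gives $v$ the colour $c$.

If the node at step $t$ is not the *wait* node, that step costs 1. If it is, step $t+1$ has expected cost $1-p_v(c)$. Conditionally on $v$, the two steps together therefore cost at least $1-\max_cp_v(c)$ in expectation.

The average of $\max_cp_v(c)$ is at most the value of the colouring game. To see this, let the first prover use the map, with *wait* replaced by any pair, and let the second answer a maximizing colour. The two steps thus cost at least $\zeta/2$ on average. Summing over the full even steps gives

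$$\epsilon\ge\frac\zeta2\big(\lfloor T/2\rfloor-7\epsilon\big),\qquad\text{so}\qquad\epsilon\ge\frac{\zeta\lfloor T/2\rfloor}9\ge\frac{\zeta T}{27}.$$

For a stationary solution, a missing label gives $\epsilon\ge1/(1-\gamma)$. Otherwise every step is full, and for $\gamma\ge1/2$,

$$\epsilon\ge\frac\zeta2\sum_{j\ge0}\gamma^{2j+1}\ge\frac{\zeta}{8(1-\gamma)}.$$

Both statements follow with $\kappa=\zeta/27$. ∎

### Proof of Theorem 11

Take a graph from (c), with ordered vertices and nonempty classes $\mathcal V_1,\dots,\mathcal V_N$, where $N\ge2$. Put $\xi=1/(N\nu)$.

The states are the vertices, the ordered pairs of distinct non-adjacent vertices, and a sink. Action $i\le N$ has as its reward vector the indicator $u_i$ of $\mathcal V_i$. The action *test* has reward $1/N+\xi$ on vertices and 0 elsewhere.

From a vertex $s$, *test* draws a uniform vertex $s'$. If $s'$ is distinct from $s$ and not adjacent to it, the next state is $(s,s')$, which emits the unordered pair $\{s,s'\}$. All other transitions lead to the sink.

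One vector of $\Gamma'$ equals $-1$ on the pairs with $s<s'$, and the other equals $-1$ on the pairs with $s>s'$. Both vanish elsewhere. Adding $\mathbf 1$ to both puts them in $[0,1]^S$ and changes no gap. The size $n$ is polynomial in $\nu$ and at least $\nu^2\ge1/\xi$.

All backups vanish outside the vertices, so only beliefs on vertices matter. At such a belief, the best *test* vector has value

$$Q(b)=\frac1N+\xi-\frac1\nu\sum_{\{s,s'\}\text{ non-adjacent}}\min\{b(s),b(s')\}.$$

*No clique.* Let $U=\{u_1,\dots,u_N\}$. By the proof of Lemma 2, it suffices to check $Q\le V_U$ at the extreme points of the cells of $U$. Such a point cannot put mass on two states of one class, since mass could be shifted between them in either direction. If its support has size $j$, then $j$ vectors are maximal there. It is therefore uniform on $j$ states from different classes.

If $j<N$, then $V_U=1/j\ge1/N+\xi\ge Q$. If $j=N$, the support contains a non-adjacent pair, so $Q\le1/N=V_U$. Hence $\mathrm{opt}_N=0$.

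*A clique exists.* The selection $U$ has gap $\xi$ at the uniform belief on the clique. Any other selection of at most $N$ vectors omits some $u_i$. At a corner in $\mathcal V_i$, its gap is at least $1-1/N-\xi\ge\xi$. Hence $\mathrm{opt}_N\ge\xi\ge1/n$, and (c) completes the proof. ∎

## References

[Agarwal *et al.*, 2017] P. K. Agarwal, N. Kumar, S. Sintos, and S. Suri. Efficient algorithms for k-regret minimizing sets. arXiv:1702.01446, 2017.

[Amenta, 1994] N. Amenta. Helly-type theorems and generalized linear programming. *Discrete & Computational Geometry*, 12, 1994.

[Blum *et al.*, 2016] A. Blum, S. Har-Peled, and B. Raichel. Sparse approximation via generating point sets. In *SODA*, 2016.

[Bovy *et al.*, 2026] E. M. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.

[Chekuri and Khanna, 2004] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing*, 33(4), 2004.

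[Cheng, 1988] H.-T. Cheng. *Algorithms for Partially Observable Markov Decision Processes*. PhD thesis, University of British Columbia, 1988.

[Ciardo and Živný, 2023] L. Ciardo and S. Živný. CLAP: A new algorithm for promise CSPs. *SIAM Journal on Computing*, 52(1), 2023.

[Cygan *et al.*, 2015] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[Diakonikolas and Yannakakis, 2008] I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. In *SODA*, 2008.

[Dujardin *et al.*, 2015] Y. Dujardin, T. Dietterich, and I. Chadès. α-min: A compact approximate solver for finite-horizon POMDPs. In *IJCAI*, 2015.

[Dujardin *et al.*, 2017] Y. Dujardin, T. Dietterich, and I. Chadès. Three new algorithms to solve N-POMDPs. In *AAAI*, 2017.

[Feder and Vardi, 1998] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 28(1), 1998.

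[Feige and Kilian, 1998] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57(2), 1998.

[Hauskrecht, 2000] M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR*, 13, 2000.

[Kutay *et al.*, 2026] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

[Littman *et al.*, 1995] M. L. Littman, A. R. Cassandra, and L. P. Kaelbling. Efficient dynamic-programming updates in partially observable Markov decision processes. Technical report, Brown University, 1995.

[Lovejoy, 1991] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39(1), 1991.

[Lusena *et al.*, 2001] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 14, 2001.

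[Meuleau *et al.*, 1999] N. Meuleau, K.-E. Kim, L. P. Kaelbling, and A. R. Cassandra. Solving POMDPs by searching the space of finite policies. In *UAI*, 1999.

[Nanongkai *et al.*, 2010] D. Nanongkai, A. Das Sarma, A. Lall, R. J. Lipton, and J. Xu. Regret-minimizing representative databases. *PVLDB*, 3, 2010.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

[Petrank, 1994] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.

[Poupart and Boutilier, 2003] P. Poupart and C. Boutilier. Bounded finite state controllers. In *NIPS*, 2003.

[Raz, 1998] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.
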